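# On the Capacity of Continual Learning with Gradient Descent: An Exponential Separation Between Lazy Training and Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many tasks can a neural network learn in sequence without forgetting? We study this question for streams of noisy XOR-cluster tasks in dimension $d$ with a polylogarithmic signal-to-noise ratio. Taheri, Ghosh and Mazumdar showed that a quadratic network in the kernel regime retains polylogarithmically many such tasks. We prove that this is the limit of the kernel regime. A predictor of polynomial norm over fixed features holds only $\mathrm{polylog}(d)$ tasks, whatever the architecture, regularizer or amount of replay.

We then show that feature learning removes the limit. A randomly initialized one-hidden-layer ReLU network with a fixed negative bias learns any polynomial number of the same tasks and forgets none of them. It is trained by gradient descent with the usual $L_2$ penalty around the previous weights. It uses one neuron per task, polynomial time and samples, and no replay. The penalty, which only rescales the step size in the known lazy analysis, here confines the lasting effect of each task to polylogarithmically many neurons.

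## 1 Introduction

### 1.1 Motivation

A continual learner sees tasks one at a time and must stay accurate on all of them. Networks trained by gradient methods often fail to do so, because later updates overwrite earlier ones. Much of the theory of this *catastrophic forgetting* concerns linear models or the *kernel (lazy) regime*, in which a network acts as a linear predictor over fixed features [1, 2, 3]. Experiments also suggest that width protects old tasks [4], and that it does so by making training lazier [5]. It is therefore natural to regard feature learning as a cause of forgetting.

Taheri, Ghosh and Mazumdar [6] introduced a nonlinear model in which this view can be tested. Each task is an XOR of four Gaussian clusters, and different tasks have orthogonal means. They gave explicit widths, sample sizes and horizons for which a lazy quadratic network has vanishing forgetting. They also showed that, in their regime, an $L_2$ penalty around the previous solution amounts to a change of step size. They left open what happens under feature learning, and whether regularization matters there.

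Our starting point is one assumption of [6]: the number of tasks is polylogarithmic in $d$. There is room for $d/2$ orthogonal tasks and for many more nearly orthogonal ones. We show that *this assumption is necessary in the kernel regime, and that gradient descent with feature learning does not need it.*

**Techniques and Contributions.** The lower bound comes from the input noise, which all tasks share. Fixed features of polynomial norm can exploit only low-degree structure. A low-degree polynomial that responds to many tasks also responds to the noise in all of their directions, and this drowns the signal of each task.

For the positive result we follow the nonconvex dynamics through the whole stream. The negative bias keeps almost every neuron silent. When a cluster appears, the neurons race to represent it. We show that only a few neurons, determined by the initialization, can win. The gradient on the others then collapses, and the penalty returns them to where they started. The winners stay silent on other tasks. Their overlaps with future tasks also barely change, so later races remain spread over the network.

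Our contributions are as follows.

- We bound the capacity of polynomial networks, rotation-invariant kernels and arbitrary fixed feature maps (Theorem 2.1). At signal-to-noise ratio $s$, constant degree or polynomial norm allows only $s^{O(1)}$ tasks.
- We prove that regularized gradient descent on a ReLU network retains up to $\exp(s^{\Omega(1)})$ tasks, with width equal to the number of tasks (Theorem 2.3). With polynomial resources, this separates $\mathrm{polylog}(d)$ tasks from $\mathrm{poly}(d)$ tasks (Corollary 2.4).
- We show that the penalty is no longer a rescaled step size. Without it, learning one task displaces a constant fraction of the neurons (Proposition 2.6).

### 1.2 Related Works

The closest work is [6], whose data model, hinge loss and regularizer we use. Forgetting in linear and kernel models is analyzed in [1, 2, 3], and penalties around the previous weights were popularized by [7].

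Several works go beyond the kernel regime. Graldi et al. [5] combine experiments with dynamical mean-field theory. Schliserman et al. [8] identify weakly regularized continual learning in homogeneous networks with sequential projections. They prove local convergence and show that global convergence can fail. Karpel et al. [9] study the sparsity bias of $L_2$ regularization in continually trained diagonal linear networks. Ding et al. [10] analyze feature learning with full replay. To our knowledge, no earlier result shows that feature learning retains exponentially more tasks than any fixed representation.

Single-task separations between networks and kernels are well known [11, 12], including for XOR clusters [13]. In our setting a quadratic kernel learns each task efficiently, and the obstacle is holding many tasks at once.

We use several earlier ideas. That sparse activity reduces forgetting goes back at least to French [14]. Identifying the potential winners among thresholded neurons at initialization follows Allen-Zhu and Li [15]. Our lower bounds use the low-degree approximation of invariant kernels [11], and the duality and random-subspace arguments developed for statistical-query lower bounds [16].

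### Notation

We write $(u)_+=\max\{u,0\}$ and $\|\cdot\|$ for the Euclidean or Hilbert norm. The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ hide universal constants. The standard Gaussian density and upper tail are $\varphi$ and $Q$. Throughout, $z\sim\mathcal N(0,I_d)$.

## 2 Main results

### 2.1 Problem Setup

#### 2.1.1 XOR cluster Dataset

Task $k\in[K]$ is given by orthogonal unit vectors $\mu_+^k,\mu_-^k\in\mathbb R^d$. Its *centers* are $V_k=\{\pm\mu_+^k,\pm\mu_-^k\}$. The label $y_\nu$ is $1$ for $\nu=\pm\mu_+^k$ and $-1$ otherwise. An example from its distribution $\mathcal P_k$ is
$$x=s\nu+z,\qquad y=y_\nu,\qquad \nu\text{ uniform on }V_k .$$
This is the model of [6] with inputs divided by the noise level. There, $s$ is a power of $\log d$. We assume throughout that
$$1\le s\le d^{1/8},\qquad |\langle\nu,\nu'\rangle|\le s^{1/4}/\sqrt d\quad\text{for centers of different tasks.}\tag{1}$$
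Orthogonal tasks satisfy the second condition. For large $s$, independent uniformly random tasks satisfy it with high probability when $\log K\le\sqrt s/10$.

#### 2.1.2 Gradient-Based Continual Learning

Our positive result concerns the network
$$\Phi(w,x)=\sum_{i=1}^m a_i\big(\langle w^i,x\rangle-b\big)_+ ,$$
where $m$ is even, and $a_i=(-1)^i$ and $b>0$ are fixed. The initial weights $w_0^i\sim\mathcal N(0,I_d/d)$ are independent.

Let $\widehat F_k(w)$ be the average hinge loss $(1-y\Phi(w,x))_+$ over $n$ independent examples from $\mathcal P_k$. Starting at $w_{k-1}$, the learner obtains $w_k$ by $T$ steps of full-batch gradient descent with step size $\eta$ on
$$\widehat F_k(w)+\frac\lambda2\|w-w_{k-1}\|^2.\tag{2}$$
Derivatives at kinks are taken to be zero. All neurons are trained on all tasks. No old data are stored, and no task identity is given at test time.

#### 2.1.3 Forgetting

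For a predictor $f$, let $F_k(f)=\mathbb E_{\mathcal P_k}(1-yf(x))_+$, and write $F_k(w)=F_k(\Phi(w,\cdot))$. This loss bounds the test error, and it equals $1$ for $f=0$. If $f_k$ is the predictor after task $k$, the test-time forgetting of that task is $F_k(f_K)-F_k(f_k)$.

### 2.2 Forgetting in the kernel regime

The first theorem holds for all predictors in a class simultaneously, so it applies to every training algorithm. Proofs are in the appendix.

**Theorem 2.1 (Capacity of the kernel regime).** *There is a universal constant $C$ such that the following holds. Let $\ell\ge2$ be even, let $N=\lceil(C\ell s)^{2\ell}\rceil$ and $B=d^{\ell/20}$, and assume $N\le d^{1/8}$.*

*(a) A polynomial $f$ of degree at most $\ell$ satisfies $\Pr_{\mathcal P_k}(yf(x)>0)>0.6$ for fewer than $N$ tasks.*

*(b) Let $\mathcal K$ be a continuous positive semidefinite kernel with $\mathcal K(Ux,Ux')=\mathcal K(x,x')$ for all orthogonal $U$ and $\mathbb E_{\mathcal P_1}\mathcal K(x,x)\le1$. A function $f$ of RKHS norm at most $B$ satisfies $\Pr_{\mathcal P_k}(yf(x)\ge1)\ge0.9$ for fewer than $N$ tasks.*

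*(c) Let $\Psi$ be any feature map into a separable Hilbert space with $\mathbb E\|\Psi(z)\|^2\le1$. Let $K\ge N$, and rotate all centers by one Haar-random orthogonal matrix independent of $\Psi$. With probability at least $1-d^{-\ell/20}$,*
$$\frac1K\sum_{k=1}^KF_k\big(\langle v,\Psi(\cdot)\rangle\big)\ge0.9\qquad\text{for all }\|v\|\le B.$$

Part (a) covers the quadratic network of [6] at every width and in every regime. Part (b) covers the infinite-width tangent kernels of fully connected networks. Part (c) covers the linearization of any architecture, provided its features and weight displacement are polynomially bounded. In the setting of (c), a learner that reaches loss $0.1$ on each new task has average forgetting at least $0.8$, even with full replay.

**Remark 2.2.** The exponent in (a) is sharp. For fixed $\ell$ and large $s$, Chebyshev's inequality shows that $\sum_k(\langle\mu_+^k,x\rangle^\ell-\langle\mu_-^k,x\rangle^\ell)$ has accuracy $0.99$ on each of $\Omega_\ell(s^{2\ell})$ orthogonal tasks. In particular, quadratic networks have capacity $\Theta(s^4)$.

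### 2.3 Continual learning with learned features

**Theorem 2.3 (No forgetting over exponentially many tasks).** *There are universal constants $c,C>0$ such that the following holds. Suppose*
$$m\ge\max\{K,s\},\qquad C\sqrt{\log(md)}\le b\le s^{1/C},$$
*and put $p=e^{-b^2/2}$. Run gradient descent on (2) with*
$$p^{1+c}\le\lambda\le p,\qquad \eta\le p,\qquad \eta T\ge b^2/\lambda,\qquad n\ge p^{-5}.$$
*Then, with probability at least $1-1/d$,*
$$F_j(w_k)\le p^c\le\frac1{md}\qquad\text{for all }1\le j\le k\le K.$$
*Moreover, for each $k$, at most $4\lceil b^4\rceil$ neurons have $\|w_k^i-w_{k-1}^i\|>p^c$.*

There is no upper bound on $T$, so early stopping is not needed. At the smallest allowed $b$, the quantity $1/p$ is polynomial in $md$. Combining this choice with a constant $\ell$ in Theorem 2.1 gives the separation.

**Corollary 2.4 (Exponential separation).** *Let $s=\log^\alpha d$ for a sufficiently large constant $\alpha$. Let $K=\lceil d^\beta\rceil$ for any constant $\beta>0$, and let $d$ be large.*

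1. *A ReLU network of width $m\le K+1$, trained on (2) with $\mathrm{poly}(d)$ samples and steps, has test loss and forgetting at most $1/d$ on every task, with probability at least $1-1/d$.*
2. *A rotation-invariant kernel predictor of norm $\mathrm{poly}(d)$ solves only $\mathrm{polylog}(d)$ of the tasks, in the sense of Theorem 2.1(b).*
3. *For a randomly rotated stream and any feature map as in Theorem 2.1(c), with high probability all predictors of norm $\mathrm{poly}(d)$ have average test loss at least $0.9$.*

**Remark 2.5.** For $s\ge\log^{C}d$, Theorem 2.3 allows $K=\exp(s^{\Omega(1)})$. This is optimal up to the power of $s$. In the mixture of all tasks, each class has $\chi^2$-divergence $\mathbb E e^{s^2\langle\nu,\nu'\rangle}-1\le e^{s^2}/K+o(1)$ from $\mathcal N(0,I_d)$, where $\nu,\nu'$ are independent centers of that class. Hence every classifier has average accuracy $1/2+o(1)$ when $K\gg e^{s^2}$.

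### 2.4 Regularized continual learning

In the lazy setting of [6], descent on (2) is equivalent to unregularized descent with a smaller step size $\widetilde\eta$, where $\widetilde\eta T\le1/\lambda$. That equivalence fails for our network.

**Proposition 2.6 (Unregularized updates are dense).** *In the setting of Theorem 2.3, take instead $\lambda=0$ and any $\eta T\le p^{-1-c}$. With probability at least $1-2/d$, either $F_1(w_1)>1/8$, or at least $m/100$ neurons satisfy $\|w_1^i-w_0^i\|\ge b^{-O(1)}/s$.*

The losers of the race thus move almost as far as the winners, whose displacement is at most $b^{O(1)}/s$. The penalty undoes the movement of the losers.

## 3 Conclusions and Future Work

On XOR-cluster streams, the kernel regime holds polylogarithmically many tasks, while a ReLU network that learns its features holds any polynomial number. In this model, feature learning is necessary for long-term retention.

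Several questions remain. Our polynomial exponents are large, and we have not optimized them. The bias and output weights are fixed, and the tasks are nearly orthogonal. Finally, Proposition 2.6 suggests that unregularized descent on the same network forgets after about $s^2$ tasks, once the dense updates have accumulated. We have not proved this.

## References

[1] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT 2022.

[2] I. Evron et al. Continual learning in linear classification on separable data. ICML 2023.

[3] T. Doan et al. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. AISTATS 2021.

[4] S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. ICML 2022.

[5] J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann, L. Noci. The importance of being lazy: scaling limits of continual learning. ICML 2025.

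[6] H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573.

[7] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. PNAS, 2017.

[8] M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559.

[9] G. Karpel, I. Evron, R. Meir, D. Soudry. Continual classification beyond the kernel regime: harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759.

[10] M. Ding, J. Xu, K. Ji. Provable effects of data replay in continual learning: a feature learning perspective. arXiv:2602.02767.

[11] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

[12] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.

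[13] M. Refinetti, S. Goldt, F. Krzakala, L. Zdeborová. Classifying high-dimensional Gaussian mixtures: where kernel methods fail and neural networks succeed. ICML 2021.

[14] R. French. Using semi-distributed representations to overcome catastrophic forgetting in connectionist networks. Cognitive Science Society, 1991.

[15] Z. Allen-Zhu, Y. Li. Feature purification: how adversarial training performs robust deep learning. FOCS 2021.

[16] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.

[18] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

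[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

## A Kernel Regime: Proof of Theorem 2.1

Fix any $N$ tasks, and draw $(x,y)=(s\nu+z,y_\nu)$ with $\nu$ uniform on their $4N$ centers. The assumption $N\le d^{1/8}$ gives $s\le d^{1/32}$ and $\ell\le\log d$. It also makes $d$ large when $C$ is large.

Write $\|q\|_2^2=\mathbb Eq(z)^2$. The Carbery–Wright inequality [17] states that a nonzero polynomial of degree at most $\ell$ satisfies
$$\Pr\big(|q(z)|\le\gamma\|q\|_2\big)\le C'\ell\gamma^{1/\ell}$$
for a universal $C'$. Fix $\gamma=(20C'\ell)^{-\ell}$, so that this probability is at most $0.05$.

**Lemma A.1.** *Every polynomial $q$ of degree at most $\ell$ satisfies $\big(\mathbb E(q(x)-q(z))^2\big)^{1/2}\le\gamma\|q\|_2/200$.*

*Proof.* By (1), the Gram matrix of the $2N$ means has norm at most $2$. Hence $\mathbb E\nu\nu^\top\preceq I/N$. The Hermite expansion gives $\mathbb E\|\nabla q(z)\|^2\le\ell\|q\|_2^2$, and the same holds for derivatives of $q$. Therefore
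$$\mathbb E_\nu\|\partial_\nu^jq\|_2^2\le\ell^{j-1}\mathbb E_\nu\|\partial_\nu q\|_2^2\le\ell^j\|q\|_2^2/N .$$
By Taylor's formula, the left side of the claim is at most
$$\frac{\|q\|_2}{\sqrt N}\sum_{j=1}^\ell\frac{(s\sqrt\ell)^j}{j!}\le\frac{(es)^\ell}{\sqrt N}\|q\|_2\le\Big(\frac e{C\ell}\Big)^\ell\|q\|_2 .$$
Taking $C$ large completes the proof. ∎

### A.1 Polynomials

Assume $q\neq0$. The label $y$ is uniform and independent of $z$, so $\Pr(yq(z)>0)\le1/2$. The values $q(x)$ and $q(z)$ have the same sign unless $|q(z)|\le\gamma\|q\|_2$ or $|q(x)-q(z)|\ge\gamma\|q\|_2$. By Lemma A.1,
$$\Pr(yq(x)>0)\le0.5+0.05+200^{-2}<0.6.\tag{3}$$
This holds for every set of $N$ tasks, which proves (a).

### A.2 Rotation-invariant kernels

Suppose $\Pr(yf(x)\ge1)\ge0.9$ on each of the $N$ tasks. Replace $f$ by its even part. This does not increase its norm. Since $(x,y)$ and $(-x,y)$ have the same law, we still have $\Pr(yf(x)\ge1)\ge0.8$.

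**Fixing the radius.** Write $x=\rho u$ with $\|u\|=1$. The law of $\rho$ does not depend on $\nu$, and $\mathrm{Var}(\rho)\le1$. Given $\nu$ and $\rho$, the density of $u$ is proportional to $e^{s\rho\langle u,\nu\rangle}$.

In this exponential family, $t=\langle u,\nu\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}e^{s\rho t}$. This density is $(d-3)$-strongly log-concave, so its variance is at most $1/(d-3)$. The KL divergence between the laws at radii $\rho$ and $\rho'$ is therefore at most $s^2(\rho-\rho')^2/(2(d-3))$. By convexity of KL, the mutual information of $\rho$ and $u$ given $\nu$ is at most $s^2/(d-3)$.

By Pinsker's inequality, replacing $\rho$ by an independent copy changes probabilities by at most $0.01$. Markov's inequality then gives a fixed $\rho_0$ such that $\mathcal K(x,x)\le100$ on the sphere of radius $\rho_0$, and
$$\Pr\big(yf(\rho_0u)\ge1\big)\ge0.78 .$$

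**Removing high degrees.** By Schoenberg's theorem,
$$\mathcal K(\rho_0u,\rho_0u')=\sum_{j\ge0}\alpha_jP_j(\langle u,u'\rangle),\qquad\alpha_j\ge0,\quad\sum_j\alpha_j\le100 .$$
Here the normalized Gegenbauer polynomials are $P_j(t)=\mathbb E_\omega(t+\mathrm i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform point on $S^{d-2}$.

Let $\mathcal K_>$ be the sum over $j>\ell$. Then $f(\rho_0u)=q(u)+r(u)$, where $q$ is an even polynomial of degree at most $\ell$ and $r$ has norm at most $B$ in the RKHS of $\mathcal K_>$.

For $j>\ell$ we have $|P_j(t)|\le\mathbb E_\omega(t^2+\omega^2)^{\ell/2}$. Let $u'$ be an independent copy of $u$. Since $\|x\|\ge\sqrt d/2$ except with probability $e^{-\Omega(d)}$, Gaussian moment bounds give
$$\mathbb E\big(\langle u,u'\rangle^2+\omega^2\big)^\ell\le\big(O(s^2+\ell)/d\big)^\ell+2^\ell e^{-\Omega(d)}\le d^{-\ell/2}.$$
Bounding the covariance operator of $\mathcal K_>$ by its Hilbert–Schmidt norm,
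$$\mathbb Er(u)^2\le B^2\big(\mathbb E\mathcal K_>(u,u')^2\big)^{1/2}\le100\,d^{\ell/10-\ell/4}\le0.01 .$$
Thus $\Pr(yq(u)>0)\ge0.77$. Since $q$ and $\ell$ are even, $q$ extends from the sphere to a homogeneous polynomial of degree $\ell$. The extension has the same sign at $x$ and $u$. This contradicts (3) and proves (b).

### A.3 Arbitrary features

**A dual certificate.** Let $V$ be the span of the $2N$ means. For polynomials $q$ on $V$ of degree at most $\ell$, Lemma A.1 and Carbery–Wright give
$$|\mathbb E\,yq(x)|\le\gamma\|q\|_2/200,\qquad\mathbb E|q(x)|\ge0.94\,\gamma\|q\|_2 .$$
So the functional $q\mapsto\mathbb E\,yq(x)$ has norm at most $0.01$ in $L^1$ of the law of $x$. By Hahn–Banach, there is a function $G$ on $V$ with $|G|\le0.01$ and $\mathbb E[(y-G(x))q(x)]=0$ for all such $q$.

The weight $\chi=(1-yG(x))/1.01$ lies in $[0.98,1]$. Hence every $f$ with $\|f\|_2<\infty$ satisfies
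$$\mathbb E(1-yf(x))_+\ge\mathbb E[\chi(1-yf(x))]\ge0.98-|\mathbb E[f(z)H(z)]|,\tag{4}$$
where
$$H(z)=\mathbb E_\nu\big[(y_\nu-G(z))L_\nu(z)\big],\qquad L_\nu(z)=e^{s\langle\nu,z\rangle-s^2/2}.$$
The function $H$ depends only on the projection to $V$. Its Hermite components $H_j$ vanish for $j\le\ell$. Also $|H|\le2\mathbb E_\nu L_\nu$. Positivity of the Ornstein–Uhlenbeck operator $\mathsf T$ gives, for $0\le r\le1$,
$$\sum_jr^j\|H_j\|_2^2=\|\mathsf T_{\sqrt r}H\|_2^2\le4\max_\nu\|\mathsf T_{\sqrt r}L_\nu\|_2^2=4e^{rs^2}.\tag{5}$$

**Random rotation.** Let $U,U'$ be independent Haar matrices and $H^U=H\circ U^{-1}$. Let $\sigma$ be the operator norm of the product of the projections onto $UV$ and $U'V$. Viewing $H_j$ as a tensor in $V^{\otimes j}$ and applying (5) with $r=\max\{\sigma,s^{-2}\}$,
$$|\langle H^U,H^{U'}\rangle|\le\sum_{j>\ell}\sigma^j\|H_j\|_2^2\le4e\,(\sigma s^2)^\ell e^{\sigma s^2}.$$
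The variable $\sigma$ is the norm of a $2N\times2N$ block of a Haar matrix. By the standard net argument, its sub-Gaussian norm is $O(\sqrt{N/d})$. So $\sigma s^2$ has sub-Gaussian norm $O(d^{-3/8})$, and
$$\big\|\mathbb E_UH^U\otimes H^U\big\|_{\rm op}\le\big(\mathbb E\langle H^U,H^{U'}\rangle^2\big)^{1/2}\le\big(O(\sqrt\ell)\,d^{-3/8}\big)^\ell\le d^{-\ell/4}.$$
Summing over the coordinates of $\Psi$ gives $\mathbb E_U\|\mathbb E_z[\Psi H^U]\|^2\le d^{-\ell/4}$.

Average (4) over the $K$ cyclic windows of $N$ consecutive tasks. For all $\|v\|\le B$, the average loss is at least $0.98-BY$, where $Y$ is the average of $\|\mathbb E_z[\Psi H^U]\|$ over the windows. Since $\mathbb EY\le d^{-\ell/8}$, Markov's inequality gives $\Pr(BY>0.08)\le d^{-\ell/20}$. This proves (c). ∎

## B Feature Learning: Proof of Theorem 2.3

We first identify the neurons that may learn each cluster. We then analyze one task, and finally sum the changes over the stream.

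The constant $C$ is chosen last. We use $\widetilde O(\cdot)$ to hide powers of $b$, and $A\preccurlyeq A'$ to mean $A\le p^{-O(1/C)}A'$. The hidden constants do not depend on $C$. The assumptions give $m,d,K,s,e^b\preccurlyeq1$. Thus, for large $C$, a fixed positive power of $p$ absorbs these factors, and a fixed negative power of $s$ absorbs $\widetilde O(1)$.

For a center $\nu$ and input $x=s\nu+z$, put
$$\theta_{i\nu}=s\langle w^i,\nu\rangle,\qquad X_i=(\theta_{i\nu}+\langle w^i,z\rangle-b)_+ .$$
Neuron $i$ *fires* if $X_i>0$. Define
$$E_{i\nu}=\{X_i>0,\ y_\nu\Phi(w,x)<1\},\qquad\pi_{i\nu}=\Pr(E_{i\nu}),\qquad\zeta_{i\nu}=\mathbb E[z\mathbf 1_{E_{i\nu}}].$$
The expected negative gradient for neuron $i$ on task $k$ is
$$g^i=\frac{a_i}4\sum_{\nu\in V_k}y_\nu\big(s\pi_{i\nu}\nu+\zeta_{i\nu}\big).\tag{6}$$
Truncating a one-dimensional projection of $z$ at $5b$ shows that
$$\|\mathbb E[z\chi]\|\le5b\Pr(\chi\ne0)+p^{10}\qquad\text{whenever }|\chi|\le1.\tag{7}$$

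### B.1 Initialization and sampling

Define $\xi$ by $Q(\xi)=b^2/m$, so that $3\le\xi\le b$. Let $R=\lceil b^4\rceil$ and $G_{i\nu}=\sqrt d\langle w_0^i,\nu\rangle$. The *candidates* for $\nu$ are
$$\mathcal C_\nu=\{i:\ a_i=y_\nu,\ G_{i\nu}\ge\xi-1/b\}.$$
The four candidate sets of a task are disjoint.

**Lemma B.1.** *With probability at least $1-1/d$, the following hold.*

1. *$|\langle w_0^i,w_0^j\rangle-\delta_{ij}|\le s^{-1/2}$ and $|G_{i\nu}|\le b$ for all $i,j,\nu$.*
2. *Each $\mathcal C_\nu$ has at most $R$ elements, and contains a neuron with $G_{i\nu}\ge\xi$, called its leader.*
3. *Each neuron is a candidate in at most $R$ tasks.*
4. *$\|\nabla_{w^i}\widehat F_k(w)+g^i(w)\|\le p^2$ for all $w,i,k$.*

*Proof.* Item 1 follows from Gaussian and Bernstein tail bounds, with failure probability $\preccurlyeq p$.

A center has no leader with probability $(1-b^2/m)^{m/2}\le p$. Since $Q(\xi-1/b)\lesssim Q(\xi)$, the binomial variable $|\mathcal C_\nu|$ has mean $O(b^2)$. It exceeds $R$ with probability at most $e^{-R}$.

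For item 3, fix $R$ centers from distinct tasks. By (1), the sum of their $G_{i\nu}$ is Gaussian with variance at most $R(1+Rs^{1/4}/\sqrt d)$. It exceeds $R(\xi-1/b)$ with probability at most $(O(e^{-\xi^2/2}))^R\le(O(b^3)/m)^R$. There are at most $(4eK/R)^R$ choices of centers. So a given neuron fails with probability at most $(O(b^3)/R)^R\le e^{-R}$.

For item 4 we use two standard facts. A class of sets with $k_0$ real parameters, whose membership is decided by $t_0$ arithmetic operations and comparisons, has VC dimension $O(k_0t_0)$ [18]. For a class of VC dimension $V$ and a fixed function $u$, the empirical means of $u\mathbf 1_A$ have expected uniform deviation $O(\|u\|_{L^2}\sqrt{V/n})$ [19, Theorems 2.6.4 and 2.14.1].

Apply these to the sets $\{\langle w^i,x\rangle>b,\ y\Phi<1\}$, with $V=O(m^2d^2)$ and $u$ a coordinate of $yx$. The expected deviation, summed over coordinates, neurons and tasks, is $\preccurlyeq p^{5/2}$. Markov's inequality and a union bound finish the proof. ∎

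The rest of the argument is deterministic on this event.

### B.2 A single cluster

Call $w$ *regular for $\nu$* if $\|w^i-w_0^i\|\le2s^{-1/2}$ for all $i$ and $\theta_{i\nu}\le1$ for all $i\notin\mathcal C_\nu$.

**Decoupling.** For regular $w$, consider an event that depends on at most $R+2$ of the variables $\langle w^i,z\rangle$. Let $P$ be its probability, and let $P'$ be its probability when these variables are independent standard Gaussians. Then
$$P\le2P'+p^{10},\qquad P'\le2P+p^{10}.\tag{8}$$
Indeed, the covariance is within $\widetilde O(s^{-1/2})$ of the identity. So the log density ratio is $\widetilde O(s^{-1/2})$ on the cube with sides $[-5b,5b]$. Both laws put mass at most $p^{10}$ outside the cube.

In particular, a non-candidate fires with probability $\preccurlyeq p$, and two of them fire together with probability $\preccurlyeq p^2$.

Let $S=\sum_{i\in\mathcal C_\nu}X_i$ and $S'=\sum_{i\notin\mathcal C_\nu}X_i$, so that $y_\nu\Phi\ge S-S'$. We measure progress by
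$$\Lambda_\nu=\sum_{i\in\mathcal C_\nu}h(\theta_{i\nu}-b),\qquad h=-\log Q .$$
Under the independent law, $e^{-\Lambda_\nu}$ is the probability that no candidate fires. The function $h$ is increasing and convex, and $\varphi(u)\le h'(u)\lesssim1+(u)_+$.

**Lemma B.2.** *There is a universal $c\in(0,1/80]$ such that the following hold when $w$ is regular for $\nu$.*

*(a) If $\Lambda_\nu\ge b^2/9$, then $\Pr(S'>0,\ S<1+S')\le p^{1+4c}$ and $\mathbb E(1-y_\nu\Phi)_+\le p^{4c}$.*

*(b) If $i\in\mathcal C_\nu$ and $\theta_{i\nu}\ge5b$, then $\pi_{i\nu}\le p^{3/2}$.*

*Proof.* (a) Under the independent law, $\mathbb Ee^{-bS}$ is a product of factors $\mathbb Ee^{-b(u+g)_+}$, where $u=\theta_{i\nu}-b$ and $g\sim\mathcal N(0,1)$.

- If $u\ge b$, the factor is at most $\mathbb Ee^{-b(u+g)}\le e^{-b^2/2}$.
- If $1\le u\le b$, it is at most $\mathbb Ee^{-u(u+g)}=e^{-u^2/2}\le e^{-\Omega(h(u))}$.
- If $-b\le u\le1$, it is at most $1-Q(1/b-u)/2\le e^{-\Omega(h(u))}$, because $Q(1/b-u)\gtrsim Q(-u)\gtrsim h(u)$.

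Terms with $u<-b$ contribute at most $2Rp$ to $\Lambda_\nu$. Hence $\mathbb Ee^{-bS}\le e^{-8cb^2}$ for a universal $c\le1/80$. By Markov's inequality, $\Pr(S\le1+4cb)\preccurlyeq p^{8c}$ under the independent law.

If $S'>0$ and $S<1+S'$, then one of three events occurs:

- two non-candidates fire;
- one non-candidate has output above $4cb$;
- one non-candidate fires and $S\le1+4cb$.

By (8), their probabilities are $\preccurlyeq p^2$, $p^{(1+4c)^2}$ and $p^{1+8c}$ respectively. This proves the first bound. The loss is at most $\Pr(S<1)+\mathbb ES'\preccurlyeq p^{8c}$, which proves the second.

(b) The event $y_\nu\Phi<1$ requires $X_i<1+b$ or $S'>b$. The former has probability $\preccurlyeq p^4$. The latter requires two non-candidates to fire or one to exceed $b$, so it has probability $\preccurlyeq p^2$. ∎

This $c$ is the constant in Theorem 2.3.

### B.3 Training on one task

**Lemma B.3.** *Suppose that, for all $i$ and all centers $\nu'$ of tasks $k,\dots,K$,*
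$$\|w_{k-1}^i-w_0^i\|\le s^{-1/2},\qquad|\langle w_{k-1}^i-w_0^i,\nu'\rangle|\le(sd)^{-1/2}.\tag{9}$$
*Let $\Delta^i=w_k^i-w_{k-1}^i$. Then:*

*(a) At $w_k$, each $\nu\in V_k$ has $\Lambda_\nu\ge b^2/8$, $\theta_{i\nu}=\widetilde O(1)$ for all $i$, and $\theta_{i\nu}\le1/2$ for $i\notin\mathcal C_\nu$.*

*(b) If $i$ is not a candidate in task $k$, then $\|\Delta^i\|\le p^{2c}$.*

*(c) Every neuron has $\|\Delta^i\|=\widetilde O(1/s)$. Moreover, $|\langle\Delta^i,\nu'\rangle|$ is $\widetilde O(s^{-2})$ for centers of earlier tasks and $\widetilde O(s^{-3/4}d^{-1/2})$ for centers of later tasks.*

*Proof.* Of the conditions on $\lambda$ and $T$, Steps 0–4 use only $0\le\lambda\le p$ and $\min\{\eta T,1/\lambda\}\le p^{-1-c}$.

**Step 0: Setup.** Interpolate the iterates linearly, with each step lasting time $\eta$. Write $\Delta^i(t)=w^i(t)-w_{k-1}^i$. The quantities $g^i,\pi_{i\nu},\zeta_{i\nu}$ at time $t$ are evaluated at the latest iterate.

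The loss gradient of a neuron has norm $O(s)$. Since $\eta\lambda\le1$, so does $\lambda\Delta^i$. One step therefore moves a neuron by $O(sp)$. By Lemma B.1,
$$\dot w^i=g^i-\lambda\Delta^i+O(p^{1.9}).$$

For a function $\chi$ of time, write $[\chi](t)=\int_0^te^{-\lambda(t-t')}\chi(t')\,dt'$. Note that $[1]\le p^{-1-c}$. Put $M_{i\nu}=[\pi_{i\nu}]$ and $\kappa=s^2/4$. By (6) and (7),
$$\Delta^i=\frac{a_i}4\sum_{\nu\in V_k}y_\nu\big(sM_{i\nu}\nu+[\zeta_{i\nu}]\big)+O(p^{0.8}),\qquad\|[\zeta_{i\nu}]\|\le5bM_{i\nu}+p^8.\tag{10}$$

Let $C_1$ be a universal constant, chosen in Step 4. We work on the maximal initial time interval on which, for all $\nu\in V_k$,
$$M_{i\nu}\le s^{-7/4}\ \text{ for all }i,\qquad\theta_{i\nu}\le C_1\frac{\log b}b\ \text{ for }i\notin\mathcal C_\nu.\tag{11}$$
By (9), $|\theta_{i\nu}(0)|\le2sb/\sqrt d\le s^{-2}$, so both inequalities are strict at time $0$. We will improve both, which shows that the interval is all of $[0,\eta T]$.

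On this interval, (10) shows that $w$ is regular for each $\nu\in V_k$. A non-candidate fires with probability $\widetilde O(p)$. Also
$$\theta_{i\nu}=Z_{i\nu}+O(s^{-1/2}),\qquad Z_{i\nu}:=a_iy_\nu\kappa(M_{i\nu}-M_{i,-\nu}).\tag{12}$$

Let $t_\nu$ be the first time that some $\theta_{i\nu}$ reaches $b/2$. By (11), that neuron is a candidate. Put $D=p^{-0.8}$. We call $\nu$ *waiting* before $t_\nu$, *in transition* during $[t_\nu,t_\nu+D)$, and *learned* afterwards.

**Step 1: A learned center stays learned.** A neuron $i\in\mathcal C_\nu$ is a non-candidate for the other three centers. So (6) and (7) give
$$\dot\theta_{i\nu}\ge\kappa\pi_{i\nu}/2-p^{0.99}.$$
At time $t_\nu$ we have $\Lambda_\nu\ge Q(b/2)\ge p^{0.251}$.

Suppose $p^{0.251}\le\Lambda_\nu\le b^2/8$. Some candidate $i$ has $h(\theta_{i\nu}-b)\ge p^{0.251}/R$, which forces $\theta_{i\nu}-b\ge-0.51b$. Let $u$ be the value of $\theta_{i\nu}-b$ at the latest iterate. Under the independent law at that iterate, the probability that $0<X_i<1$ and no other candidate fires is
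$$e^{-\Lambda_\nu}\big(e^{h(u)-h(u-1)}-1\big)\ge e^{-\Lambda_\nu}h'(u-1)\gtrsim p^{1/4}p^{0.262}.$$
This event implies $E_{i\nu}$ unless a non-candidate fires. By (8), $\pi_{i\nu}\ge p^{0.52}$. Since all $\theta_{j\nu}$ are $O(\sqrt s)$,
$$\dot\Lambda_\nu=\sum_{j\in\mathcal C_\nu}h'(\theta_{j\nu}-b)\dot\theta_{j\nu}\ge p^{0.262}p^{0.52}-p^{0.98}\ge p^{0.79}.$$
So $\Lambda_\nu$ reaches $b^2/8$ by time $t_\nu+D/2$ and never falls below it again.

For $i\notin\mathcal C_\nu$, the event $E_{i\nu}$ is contained in $\{S'>0,\ S<1+S'\}$. Lemma B.2(a) gives
$$\pi_{i\nu}\le p^{1+4c}\qquad\text{if $\nu$ is learned and }i\notin\mathcal C_\nu.\tag{13}$$

**Step 2: Waiting centers give scalar dynamics.** Define
$$\psi(\theta)=\frac1p\int_b^{b+1}\varphi(u-\theta)\,du,\qquad\psi_1(\theta)=\psi(\theta)-\psi(-\theta),\qquad\psi_2=\psi .$$
The integrand of $\psi_1$ is $\varphi(u-\theta)(1-e^{-2u\theta})$. Hence, for $0<\theta\le b/2$,
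$$\psi_2(\theta)\asymp b^{-1}e^{b\theta-\theta^2/2},\qquad\psi_1(\theta)\asymp\min\{1,b\theta\}\psi_2(\theta)\gtrsim\theta.\tag{14}$$
The integrands also show that changing $\theta$ or the Gaussian variance by a factor $1+O(s^{-1/2})$ changes each $\psi_j$ by a factor $1+\widetilde O(s^{-1/2})$. This accounts for $\|w^i\|\ne1$ and for evaluation at the latest iterate.

Fix a waiting center $\nu$. Say that it is in *stage* $j=1$ while $-\nu$ is also waiting, and in stage $j=2$ otherwise. Rescale time as $\tau=\kappa pt$. We claim that if $a_i=y_\nu$ and $\theta=\theta_{i\nu}\ge s/\sqrt d$, then
$$\frac{d\theta}{d\tau}\le(1+\delta(\tau))\psi_j(\theta),\qquad\text{and}\qquad\frac{d\theta}{d\tau}\ge(1-\delta(\tau))\psi_j(\theta)\ \text{ if }i\notin\mathcal C_{-\nu},\tag{15}$$
where $\delta\ge0$ has integral at most $\varepsilon=\widetilde O(s^{-1/2})$ over $\tau\le b^3$.

To prove this, consider the contribution of each $\nu'\in V_k$ to $\dot\theta$ in (6).

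Suppose first that $\nu'$ is waiting. Replace $E_{i\nu'}$ by the corresponding event for the network consisting of neuron $i$ alone. The two events differ only if $i$ and another neuron both fire. By (8), this has probability $\preccurlyeq p^{1/4}Q(b-\theta_{i\nu'})+p^{10}$.

For the one-neuron event, $\zeta_{i\nu'}$ is parallel to $w^i$. By (7), it contributes $O\big((bQ(b-\theta_{i\nu'})+p^{9})\theta\big)$ to $\dot\theta$. The $\pi$-terms vanish for $\nu'\perp\nu$. For the waiting centers among $\pm\nu$, they sum to $\kappa p\psi_j(\theta)(1+\widetilde O(s^{-1/2}))$.

Now $Q(b-\theta_{i\nu'})$ is $O(p\psi_2(\theta))$ for $\nu'=\nu$ and $\widetilde O(p)$ otherwise. By (14) and $\theta\ge s/\sqrt d$, the replacement errors and $\zeta$-terms are $\widetilde O(s^{-2})\kappa p\psi_j(\theta)$.

Suppose next that $\nu'$ is not waiting. There are three cases.

- If $i\notin\mathcal C_{\nu'}$ and $\nu'$ is learned, its contribution is $O(s^2p^{1+4c})$ by (13), which is negligible.
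- If $i\notin\mathcal C_{\nu'}$ and $\nu'$ is in transition, its contribution is $\widetilde O(s^2p)$. This adds $\widetilde O(\sqrt d)$ to $\delta$ for rescaled time $\kappa pD$. Its integral is at most $p^{0.1}$.
- If $i\in\mathcal C_{\nu'}$, then $\nu'=-\nu$. By (7), its contribution is at most $-\kappa\pi_{i\nu'}+s(5b\pi_{i\nu'}+p^{10})/4\le p^9$. Only the upper bound in (15) is claimed in this case.

Finally, the penalty contributes at most $p(\theta+2sb/\sqrt d)\lesssim pb\theta$ in absolute value. The sampling and interpolation errors contribute $O(sp^{1.9})$. This proves (15).

**Step 3: Only candidates can win.** Define
$$A_j(\theta)=\int_\theta^{b/2}\frac{du}{\psi_j(u)}.$$
By (15), during stage $j$ the quantity $A_j(\theta_{i\nu})$ decreases at rate at most $1$, up to a total error $\varepsilon$. If $i\notin\mathcal C_{-\nu}$, it decreases at rate $1$, up to the same error.

By (9), the leader starts at or above $\theta^+$, non-candidates with $a_i=y_\nu$ start at or below $\theta^-$, and all neurons start below $\theta^{\max}$, where
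$$\theta^+=\frac{s(\xi-s^{-1/2})}{\sqrt d},\qquad\theta^-=\frac{s(\xi-1/b+s^{-1/2})}{\sqrt d},\qquad\theta^{\max}=\frac{2sb}{\sqrt d}.$$
Since $\psi_1(\theta)\asymp\theta$ for $\theta\le1/b$,
$$A_1(\theta^-)-A_1(\theta^+)\gtrsim b^{-2},\qquad A_1(s/\sqrt d)-A_1(\theta^{\max})\lesssim\log b,\qquad A_1(\theta^+)\lesssim\log d\le b^2.$$
The constants in this step do not depend on $C_1$. We take $C$ large enough that $\varepsilon$ is much smaller than each power of $1/b$ that occurs. In particular, the leader cannot fall back to $s/\sqrt d$, so (15) applies to it throughout.

Let $\tau_1$ be the end of stage 1. The leader gives an upper bound on $\tau_1$. Applying (15) to both $\nu$ and $-\nu$ gives a lower bound:
$$A_1(\theta^{\max})-\varepsilon\le\tau_1\le A_1(\theta^+)+\varepsilon.\tag{16}$$
Hence, throughout stage 1, non-candidates with $a_i=y_\nu$ satisfy $A_1(\max\{\theta_{i\nu},\theta^-\})\gtrsim b^{-2}$.

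At time $\tau_1$ these neurons lie below the level $\vartheta$ defined by $A_1(\vartheta)=A_1(\theta^-)-\tau_1-\varepsilon$. By (16), $A_1(\vartheta)\lesssim\log b$, so $\vartheta\ge b^{-O(1)}$. The leader's value $\theta^*$ at that time satisfies $A_1(\vartheta)-A_1(\theta^*)\gtrsim b^{-2}$. By (14),
$$A_2(\vartheta)-A_2(\theta^*)\gtrsim\min\{1,b\vartheta\}\,b^{-2}\ge b^{-O(1)}.$$
Stage 2, if present, lasts at most $A_2(\theta^*)+\varepsilon\lesssim1$. During it, the same non-candidates satisfy
$$A_2(\max\{\theta_{i\nu},\vartheta\})\ge A_2(\vartheta)-A_2(\theta^*)-2\varepsilon\ge b^{-O(1)}.$$

For $\theta\ge1/b$, (14) gives $A_j(\theta)\lesssim e^{-b\theta/2}$. Therefore
$$\theta_{i\nu}\le O\Big(\frac{\log b}b\Big)\qquad\text{for }t\le t_\nu,\ a_i=y_\nu,\ i\notin\mathcal C_\nu.\tag{17}$$
Both stages together last rescaled time $O(b^2)$. So all four centers are learned from time $t_*:=b^3/(\kappa p)$ on.

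**Step 4: Improving (11).** For $i\notin\mathcal C_\nu$, (13) gives
$$M_{i\nu}\le\widetilde O(p)t_*+p^{3c}=\widetilde O(s^{-2}).$$
Now let $i\in\mathcal C_\nu$, so that $\kappa M_{i,-\nu}=\widetilde O(1)$. By (12), whenever $\kappa M_{i\nu}$ exceeds a threshold of size $\widetilde O(1)$, we have $\theta_{i\nu}\ge6b$. Lemma B.2(b) then gives $\pi_{i\nu}\le p^{3/2}$. So $\kappa M_{i\nu}$ exceeds the threshold by at most $\kappa p^{1/2-c}$. Thus
$$M_{i\nu}=\widetilde O(s^{-2})\qquad\text{for all }i\text{ and }\nu\in V_k,\tag{18}$$
which improves the first bound in (11).

For the second bound, let $i\notin\mathcal C_\nu$.

- If $a_i=y_\nu$, use (17) until $t_\nu$. Afterwards, by (13), $Z_{i\nu}$ exceeds $\max\{Z_{i\nu}(t_\nu),0\}$ by at most $\kappa(\widetilde O(p)D+p^{3c})\le p^{2c}$.
- If $a_i=-y_\nu$, then also $i\notin\mathcal C_{-\nu}$. Whenever $Z_{i\nu}\ge0$, (12) gives $\dot Z_{i\nu}\le\kappa\pi_{i,-\nu}\lesssim(\kappa p/b)e^{-bZ_{i\nu}}$. Hence $e^{bZ_{i\nu}}\lesssim b^3$ until $t_*$. Afterwards, by (13), $\max\{Z_{i\nu},0\}$ gains at most $\kappa p^{3c}$.

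In both cases $\theta_{i\nu}\le O(\log b/b)$, with a constant independent of $C_1$. Choose $C_1$ larger than this constant. Then (11) holds on all of $[0,\eta T]$.

**Step 5: The final displacement.** We have $\lambda t_*\le1$ and $\lambda\eta T\ge b^2$. Part (a) follows from Step 1, (11), (12) and (18).

For $i\notin\mathcal C_\nu$, (13) gives
$$M_{i\nu}(\eta T)\le e^{-\lambda(\eta T-t_*)}M_{i\nu}(t_*)+p^{3c}\lesssim p^{3c}.$$
With (10), this proves (b). The first two bounds in (c) follow from (1), (10) and (18).

It remains to treat a center $\nu'$ of a later task. Let $E^\circ_{i\nu}$ be the event $E_{i\nu}$ for the subnetwork $\mathcal C_\nu\cup\{i\}$, and let $e_{i\nu}=\Pr(E_{i\nu}\triangle E^\circ_{i\nu})$. On the symmetric difference, both $i$ and some non-candidate other than $i$ fire, and $S<1+S'$. Therefore $e_{i\nu}$ is at most $p^{1.2}$ while $\nu$ is waiting, $p^{0.99}$ in transition, and $p^{1+4c}$ once it is learned. Hence $[e_{i\nu}]\lesssim p^{3c}$.

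The vector $\zeta^\circ_{i\nu}=\mathbb E[z\mathbf 1_{E^\circ_{i\nu}}]$ lies in the span of at most $R+1$ nearly orthonormal weight vectors. With $\omega=\sup_{t,j}|\langle w^j(t),\nu'\rangle|$, this gives
$$|\langle\zeta^\circ_{i\nu},\nu'\rangle|\le2\sqrt{R+1}\,\omega\,\|\zeta^\circ_{i\nu}\| .$$
By (7), $\|\zeta^\circ_{i\nu}\|\le5b(\pi_{i\nu}+e_{i\nu})+p^{10}$ and $\|\zeta_{i\nu}-\zeta^\circ_{i\nu}\|\le5be_{i\nu}+p^{10}$. Substituting in (10), and using (1) and (18),
$$\sup_{t,i}|\langle\Delta^i(t),\nu'\rangle|\le\widetilde O(s^{-2})\big(s^{5/4}d^{-1/2}+\omega\big)+p^{2c}.$$
By (9), $\omega$ is at most $2b/\sqrt d$ plus the left side. Solving gives $\omega\le3b/\sqrt d$. The left side is then $\widetilde O(s^{-3/4}d^{-1/2})$, which completes (c). ∎

### B.4 Induction over tasks

Condition (9) is trivial for $k=1$. Suppose it holds through task $k$. Each neuron is a candidate in at most $R=\widetilde O(1)$ tasks. Summing Lemma B.3(b) and (c) gives
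$$\|w_k^i-w_0^i\|\le\widetilde O(1/s)+Kp^{2c}\le s^{-1/2}.$$
For centers $\nu'$ of later tasks, it also gives
$$|\langle w_k^i-w_0^i,\nu'\rangle|\le\widetilde O(s^{-3/4}d^{-1/2})+Kp^{2c}\le(sd)^{-1/2}.$$
So (9) holds for every task.

Now let $\nu\in V_j$ and $j\le k$. Between $w_j$ and $w_k$, each $\theta_{i\nu}$ changes by at most
$$s\big(R\cdot\widetilde O(s^{-2})+Kp^{2c}\big)=\widetilde O(1/s).$$
By Lemma B.3(a), $w_k$ is regular for $\nu$, and
$$\Lambda_\nu(w_k)\ge b^2/8-\widetilde O(1/s)\ge b^2/9 .$$
Lemma B.2(a) bounds the loss on each cluster of task $j$ by $p^{4c}$. Hence $F_j(w_k)\le p^c$. The sparsity claim follows from Lemma B.3(b), since each task has at most $4R$ candidates. ∎

## C Regularized Continual Learning: Proof of Proposition 2.6

Since $Q(2)/2>0.011$, a Chernoff bound shows the following with probability at least $1-1/d$: for each $\nu\in\{\pm\mu_+^1\}$, at least $m/100$ neurons have $a_i=1$ and $G_{i\nu}\ge2$. Work on this event and on that of Lemma B.1. Steps 0–4 of Lemma B.3 apply to the first task with $\lambda=0$.

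Suppose some center is still waiting at time $\eta T$. Then, with probability at least $0.9$, no neuron fires on its cluster. So $F_1(w_1)>1/8$.

Otherwise, choose $\nu\in\{\pm\mu_+^1\}$ with $t_{-\nu}\le t_\nu$, and take any of the $m/100$ neurons above. It is not in $\mathcal C_{-\nu}$, and it starts with $\theta_{i\nu}\ge2s/\sqrt d$. By (15) and (16), at time $t_{-\nu}$,
$$A_1(\theta_{i\nu})\le A_1(s/\sqrt d)-A_1(\theta^{\max})+2\varepsilon\lesssim\log b .$$
Hence $\theta_{i\nu}\ge b^{-O(1)}$ at that time.

Since $\lambda=0$, the quantity $Z_{i\nu}$ can later decrease only through $M_{i,-\nu}$. By (13), it decreases by at most $\kappa(\widetilde O(p)D+p^{3c})\le p^{2c}$. By (12), $\theta_{i\nu}(\eta T)\ge b^{-O(1)}$, whereas $|\theta_{i\nu}(0)|\le s^{-2}$. Therefore $\|w_1^i-w_0^i\|\ge b^{-O(1)}/s$. ∎
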